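# Reverse Holevo Bounds and Generalization from Accessible Information in Quantum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical learner that reveals little information about its training sample generalizes. Existing quantum versions of this principle use the Holevo information or related divergences, which can be far larger than what any measurement extracts. We determine what the accessible information guarantees, for bounded additive losses and test systems that are uncorrelated with the training systems given the classical data.

Suppose no measurement of the hypothesis extracts more than $J$ nats about a sample of size $n$, where $1\le J\le n$. If this holds for every distribution of the sample, the worst-case expected generalization error is $\Theta((J/n)^{1/2})$. If it holds for every product distribution, the error is $\Theta((J/n)^{1/4})$. If it holds only for every i.i.d. distribution, the error can be constant. This happens with $J=O(1)$ when the loss may depend on the position of the example, and with $J=O(\sqrt n\log n)$ when it may not. In the product case we also find the sharp rate at every Rényi order $\alpha\ge1$, allowing position-dependent losses, and prove single-draw bounds for $\alpha>1$.

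The underlying result reverses Holevo's bound. Every quantum encoding of $n$ uniform bits has Holevo information at most $4\sqrt{nJ}$, where $J$ is its largest accessible information on a subcube. This is optimal up to the constant for $1\le J\le n$.

## I. Introduction

Information-theoretic generalization theory rests on the principle that a hypothesis which reveals little about the training sample cannot have overfitted it [5]–[8]. Caro et al. [2] developed a version of this theory for quantum data and quantum hypotheses. Warsi, Dasgupta and Hayashi [1] revised its definition of true loss and tightened its bounds by passing to smaller divergences. They replaced the Petz divergence by a modified sandwiched divergence, and observed that the measured divergence can be used as well.

Even the measured divergence does not describe what a hypothesis reveals. Its measurement is optimized separately for each training sample, so only someone who already knows the sample can perform it. What a recipient can learn is the *accessible information*, obtained with one measurement chosen without knowledge of the sample. Because of information locking, this can be negligible when the Holevo information is large [10], [11]. To our knowledge, the principle itself has therefore remained unsettled:

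> If no measurement of a quantum hypothesis reveals much about the training sample, must the hypothesis generalize?

The answer depends on the class of sample distributions for which the leakage is controlled, as Table I shows. In every row the generalization error is evaluated on i.i.d. data. For a classical hypothesis, all three rows would be $O(\sqrt{J/n})$.

**Table I.** Worst-case expected generalization error when the accessible information of order $\alpha$ is at most $J$, with $1\le J\le n$, in the framework of Section IV.

| Leakage controlled for | Order $\alpha=1$ | Order $1<\alpha<\infty$ | Theorems |
|---|---|---|---|
| all distributions | $\Theta((J/n)^{1/2})$ | $\Theta((J/n)^{1/2})$ | 4, 5 |
| all product distributions | $\Theta((J/n)^{1/4})$ | $\Theta\big((J/(\alpha n))^{1/4}+(J/n)^{1/2}\big)$ | 3, 5 |
| all i.i.d. distributions | $\Theta(1)$ once $J\ge C_1$ | $\Theta(1)$ once $J\ge C_\alpha$ | 6 |

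Behind the middle row is a general limit on locking. Whenever an encoding of $n$ uniform bits carries Holevo information $\chi$, fixing some of the bits makes at least $\chi^2/(16n)$ nats accessible.

### Organization and contributions

- Section II collects definitions and standard facts.
- Section III proves the reverse Holevo bound for bits at every order $\alpha\ge1$. At order one it also treats alphabets of size $m$, where a $\log\log m$ term is unavoidable.
- Sections IV and V describe the learning framework and earlier work.
- Section VI proves Table I.
- Section VII proves single-draw bounds. The learner may process all training systems collectively.

## II. Notations, Facts and Definitions

Alphabets and dimensions are finite, and logarithms are natural. Inverses are taken on supports. We write $D$ for the quantum relative entropy and $|v|$ for Euclidean length. For $\alpha\in[1,\infty]$, define $\alpha'$ by $1/\alpha+1/\alpha'=1$, and put
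$$\Psi_\alpha(x):=(x/\alpha)^{1/4}+x^{1/2}.$$

**Definition 1** (Sibson information [12])**.** Let $S\sim\pi$ and $r_y(s)=\Pr[Y=y\mid S=s]$. For $\alpha\in(1,\infty]$,
$$I_\alpha(S;Y):=\alpha'\log\sum_y\|r_y\|_\alpha ,$$
where the norm is that of $L^\alpha(\pi)$. We set $I_1:=I$, the mutual information. This quantity is continuous and nondecreasing in $\alpha\in[1,\infty]$.

**Definition 2** (Leakage of an encoding)**.** An encoding assigns a state $\rho_s$ on a system $B$ to each $s\in\mathcal Z^n$. Given a prior $\pi$, let $\bar\rho=\mathbb E\rho_S$. The Holevo information is $I(S;B)=\mathbb E\,D(\rho_S\|\bar\rho)$. The accessible information of order $\alpha$ is the supremum of $I_\alpha(S;Y)$ over measurements on $B$. Its suprema over i.i.d., product and arbitrary priors are denoted by
$$J_\alpha^{\rm iid}\le J_\alpha^{\rm prod}\le J_\alpha^{\rm all}.$$

**Definition 3.** For $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, let $Q(\rho\|\sigma):=\operatorname{Tr}\rho\sigma^{-1/2}\rho\sigma^{-1/2}$, and write $Q(X;B):=Q(\rho_{XB}\|\rho_X\otimes\rho_B)$. The *pretty good measurement* (PGM) has effects $\pi(v)\bar\rho^{-1/2}\rho_v\bar\rho^{-1/2}$. Its outcome is denoted by $V$.

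If a function $T=T(S)$ is uniform on $M$ values, summing these effects gives
$$\Pr[T(V)=T(S)]=Q(T;B)/M. \tag{1}$$

**Fact 1.** The function $\log Q$ is the sandwiched divergence of order two. In particular, $D\le\log Q$, and $Q$ is jointly convex [13], [14]. For Hermitian $Y$,
$$(\operatorname{Tr}\rho Y)^2\le Q(\rho\|\sigma)\operatorname{Tr}\sigma Y^2. \tag{2}$$
For (2), apply Cauchy–Schwarz to $\sigma^{-1/4}\rho\sigma^{-1/4}$ and $\sigma^{1/4}Y\sigma^{1/4}$, and use $\operatorname{Tr}(\sigma^{1/2}Y)^2\le\operatorname{Tr}\sigma Y^2$.

**Fact 2.** For independent $Z_1,\dots,Z_n$, the chain rule and strong subadditivity give
$$\sum_iI(Z_i;B)\le I(S;B)\le\sum_iI(Z_i;B\mid Z_{-i}). \tag{3}$$
For a uniform sign $U$ and a Hermitian $A$ with $\|A\|\le1$, Pinsker's inequality gives
$$(\mathbb E\,U\operatorname{Tr}\rho_UA)^2\le2I(U;B). \tag{4}$$

**Fact 3.** For independent uniform signs $X_i$, Hermitian $A_i$ with $\|A_i\|\le1$, and real $\lambda$,
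$$\big\|\mathbb E\,e^{\lambda\sum_iX_iA_i}\big\|\le(\cosh\lambda)^n\le e^{n\lambda^2/2}.$$
Indeed, in the power series every coefficient $\mathbb EX_{i_1}\cdots X_{i_k}$ is nonnegative, and every product of the $A_i$ has norm at most one.

**Fact 4** (Anticommuting observables; see [15])**.** Let $\gamma_x$ be finitely many traceless, pairwise anticommuting Hermitian unitaries on $\mathbb C^d$. Then $(\sum_xv_x\gamma_x)^2=|v|^2\mathbb I$ for real $v$. Hence
$$\tau(v):=\Big(\mathbb I+\sum_xv_x\gamma_x\Big)/d$$
is a state for $|v|\le1$, with $\operatorname{Tr}\tau(v)\gamma_x=v_x$. Also, $(\operatorname{Tr}\omega\gamma_x)_x$ has length at most one for every state $\omega$.

For $E\succeq0$ on $k$ registers, set $r(v_1,\dots,v_k)=\operatorname{Tr}E\bigotimes_j\tau(v_j)$. Tracing $E$ against all registers except the $j$-th leaves a positive operator, so
$$r=r_j^0\,(1+a_j\cdot v_j),\qquad |a_j|\le1. \tag{5}$$
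Here $r_j^0$ is the value of $r$ at $v_j=0$. Neither $r_j^0$ nor $a_j$ depends on $v_j$.

## III. Reverse Holevo Bounds

Accessible information about $S$ does not bound the quantum information about $S$. The first lemma shows that it does bound the quantum information about a sufficiently noisy view of $S$.

**Lemma 1** (Replica inequality)**.** Let $X$ be generated from $S\sim\pi$ by a classical channel. Let $S'$ be a conditionally independent copy of $S$ given $X$. On the support of $\pi$, put
$$N(s,s')=\frac{\Pr[S=s,S'=s']}{\pi(s)\pi(s')}.$$
For $\alpha\in(1,\infty]$, the PGM outcome $V$ satisfies
$$\log Q(X;B)\le\frac{I_\alpha(S;V)}{\alpha'}+\log\max_{s'}\|N(\cdot,s')\|_{\alpha'}. \tag{6}$$

*Proof.* Let $k(s,v)=\operatorname{Tr}\rho_s\bar\rho^{-1/2}\rho_v\bar\rho^{-1/2}\ge0$, so that $\Pr[V=v\mid S=s]=\pi(v)k(s,v)$. The state of $B$ given $X$ is $\mathbb E[\rho_S\mid X]$. By bilinearity and Hölder's inequality,
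$$Q(X;B)=\mathbb E\,k(S,S')=\sum_v\mathbb E_S\big[N(S,v)\pi(v)k(S,v)\big]\le\max_v\|N(\cdot,v)\|_{\alpha'}\sum_v\|\pi(v)k(\cdot,v)\|_\alpha .$$
The last sum is $e^{I_\alpha(S;V)/\alpha'}$. ∎

If $X$ reveals a fraction $\eta$ of the bits of $S$, the last term in (6) is quadratic in $\eta$. The information about individual bits that $X$ retains is linear in $\eta$. We now balance the two.

**Lemma 2.** Let $U$ be uniform on $\{\pm1\}^t$, let $\alpha\in(1,\infty]$, and suppose the PGM has $I_\alpha(U;V)\le J$, where $J>0$.

(a) Let $0<\eta\le1$. Obtain $X$ either by revealing each bit independently with probability $\eta$, or by multiplying the bits by independent signs of mean $\sqrt\eta$. Then
$$\log Q(X;B)\le\frac J{\alpha'}+\frac{t\eta^2}{\alpha-1}. \tag{7}$$

(b) If $t\ge\alpha J$, then $\sum_iI(U_i;B)\le2\sqrt{tJ/\alpha}$.

(c) If $t\le\alpha J$, then $I(U;B)\le J/\alpha'+\sqrt{tJ/\alpha}$.

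*Proof.* (a) For both channels, $N(u,u')=\prod_i(1+\eta u_iu_i')$. Put $p=\alpha'$, so that $p-1=1/(\alpha-1)$. By Lemma 1, it suffices to show $\log\|1+\eta U_1\|_p\le(p-1)\eta^2$. For $p\ge2$, use $\mathbb E(1+\eta U_1)^p\le\cosh(p\eta)\le e^{p^2\eta^2/2}$. For $1\le p\le2$, use $(1+x)^p\le1+px+(p-1)x^2$, valid for $x\ge-1$.

(b) For the first channel, (3) and Fact 1 give
$$\eta\sum_iI(U_i;B)\le I(X;B)\le\log Q(X;B).$$
Apply (7) with $\eta=(\alpha-1)\sqrt{J/(\alpha t)}$, which is at most one.

(c) Take $X=U$ in Lemma 1. Then $\|N(\cdot,u')\|_{\alpha'}=2^{t/\alpha}$, so $I(U;B)\le J/\alpha'+t/\alpha$. Finally, $t/\alpha\le\sqrt{tJ/\alpha}$. ∎

Part (b) concerns individual bits. Random restrictions extend it to all the information in the encoding, including information carried only by correlations among many bits. A *subcube* is a subset of $\{\pm1\}^n$ obtained by fixing some coordinates, possibly none.

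**Theorem 1** (Reverse Holevo bound)**.** Let $\alpha\in[1,\infty]$. Suppose an encoding of $\{\pm1\}^n$ has accessible information of order $\alpha$ at most $J$ under the uniform prior on every subcube. Then, for uniform $U$,
$$I(U;B)\le\Big(1-\frac1\alpha\Big)J+4\sqrt{\frac{nJ}{\alpha}}. \tag{8}$$
In particular, $I(U;B)\le4\sqrt{nJ}$ at order one. It suffices that the hypothesis hold for the PGM of each subcube.

*Proof.* Let $h(t)$ be the average of $I(U_F;B\mid U_{F^c})$ over sets $F$ of size $t$. Then $h(0)=0$ and $h(n)=I(U;B)$. By the chain rule,
$$h(t)-h(t-1)=\mathbb E_{|F|=t}\ \frac1t\sum_{i\in F}I(U_i;B\mid U_{F^c}). \tag{9}$$

Assume first that $\alpha>1$ and $J>0$, and let $t_0=\min(n,\lfloor\alpha J\rfloor)$. Each value of $U_{F^c}$ specifies a subcube. Apply Lemma 2(c) to $h(t_0)$ and Lemma 2(b) to every later increment:
$$h(n)\le\frac J{\alpha'}+\sqrt{\frac{t_0J}{\alpha}}+\sum_{t=t_0+1}^n2\sqrt{\frac J{\alpha t}}\le\frac J{\alpha'}+4\sqrt{\frac{nJ}\alpha}.$$
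The last step uses $\sum_{t=t_0+1}^nt^{-1/2}\le2(\sqrt n-\sqrt{t_0})$.

The case $J=0$ follows by a limit. The proof uses only finitely many PGMs, whose Sibson informations are continuous in $\alpha$. Letting $\alpha\downarrow1$ therefore gives the remaining case. ∎

**Theorem 2** (General alphabets)**.** There is a universal constant $C$ such that every encoding of $\mathcal Z^n$ with $|\mathcal Z|\le m$ and $J_1^{\rm prod}\le J$ satisfies, under every product prior,
$$I(S;B)\le C\Big(\sqrt{nJ}+J\log(en)\log\log(16m)\Big). \tag{10}$$
Conversely, for $n=1$ and arbitrarily large $m$, there are encodings with $J_1^{\rm all}\le C$ and $I(S;B)\ge\log\log m-C$ under the uniform prior.

*Proof.* See Appendices A and B. ∎

**Remark 1.** For $n=1$, the quantity $J_1^{\rm all}$ is the capacity of a classical–quantum channel when one fixed measurement is applied separately to each output. The maximal Holevo information is its capacity under collective decoding. Thus, when the former is at least one nat, collective decoding gains at most a factor $O(\log\log(16m))$, in any output dimension.

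## IV. Quantum Learning Framework

We use the framework of [1], [2], with test and training systems in a product state given the classical data. The sample is $S=(Z_1,\dots,Z_n)\sim P^n$. Each example $z$ comes with a state $\rho_{\rm te}(z)\otimes\rho_{\rm tr}(z)$.

The learner applies an arbitrary instrument, possibly depending on $S$, to all training systems. It outputs a classical hypothesis $W$ and a quantum hypothesis $H$. Put $B=WH$, and let $\sigma(w,s)$ be the state of $B$ given $W=w$ and $S=s$. The learner defines the encoding
$$\rho_s=\sum_w\Pr[w\mid s]\,\sigma(w,s),$$
and its leakages are those of Definition 2.

The $i$-th loss is an observable between $0$ and $\mathbb I$ on $B$ and the $i$-th test system. Averaging it against $\rho_{\rm te}(z)$ gives an observable $0\preceq L_i(z)\preceq\mathbb I$ on $B$. Dependence on $i$ is allowed because, in the local losses of [1], [2], the $i$-th term acts on the $i$-th hypothesis register. We say there is a *single loss* if $L_i$ does not depend on $i$. No commutativity is assumed.

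**Definition 4** (Generalization error)**.** With $\bar L_i=\mathbb E_{Z\sim P}L_i(Z)$, let
$$\operatorname{gen}(w,s):=\frac1n\sum_i\operatorname{Tr}\sigma(w,s)\big(\bar L_i-L_i(z_i)\big),\qquad\overline{\operatorname{gen}}:=\mathbb E\operatorname{gen}(W,S).$$

**Remark 2.** The expected error is that of [1]. For a single draw, [1] evaluates the true loss at the average of $\sigma(w,S)$ given $w$, whereas we evaluate it at the state actually produced. The former convention cannot concentrate for general learners. If $H$ stores one unbiased bit and the loss just reads that bit, it gives absolute error $1/2$ on every draw.

We use the supersample construction of [9]. Draw $2n$ independent examples $\tilde Z_{i,\pm1}$ from $P$ and independent uniform signs $U_i$, and set $Z_i=\tilde Z_{i,U_i}$. Put
$$A_i=L_i(\tilde Z_{i,-1})-L_i(\tilde Z_{i,+1}),\qquad G_u=\sum_iu_iA_i,\qquad g=\operatorname{Tr}\sigma(W,S)G_U .$$
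Then $\|A_i\|\le1$. Averaging over the unused examples gives
$$\mathbb E[g\mid W,S]=n\operatorname{gen}(W,S). \tag{11}$$
For a fixed supersample, $S$ has a product distribution, and any measurement outcome depends on $U$ only through $S$. The induced encoding $u\mapsto\rho_u$ therefore has accessible information of order $\alpha$ at most $J_\alpha^{\rm prod}$ on every subcube.

## V. Discussion on Previous Works

### A. Classical learning

For a classical hypothesis and a loss in $[0,1]$, Russo and Zou [5] and Xu and Raginsky [6] give $|\overline{\operatorname{gen}}|\le\sqrt{I(S;W)/(2n)}$. Bassily et al. [7] bound the probability of an error $\varepsilon$ by $O((I(S;W)+1)/(n\varepsilon^2))$. Esposito, Gastpar and Issa [8] show that, with probability at least $1-\delta$,
$$|\operatorname{gen}(W,S)|\le\sqrt{\frac{I_\alpha(S;W)+\log2+\alpha'\log(1/\delta)}{2n}}.$$
All of these require the information bound only under the true distribution.

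### B. Quantum learning and locking

In our setting, the two information terms in [1, Theorem 1] sum in expectation to $I(S;B)$. Theorem 2 of that paper replaces them by Rényi divergences. Dasgupta, Warsi and Hayashi [3] use the quantum mutual information of the whole output, and a sandwiched version for learners acting sample by sample. Zhou, Shiu and Liu [4] use Sibson information and maximal leakage for the classical part $W$, with a separate quantum correction. These results do not bound the error by the accessible information of $B$.

Several ingredients of our proofs have precedents.

- König and Terhal [16] used the compatibility of the PGM with classical post-processing to obtain one-bit extractors against quantum side information.
- Lin and de Wolf [17] used the PGM to decode most bits of a quantum random access code at once. At order one, Lemma 2(b) and Theorem 3 are close to these two arguments.
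- The endpoint $\alpha=\infty$ of (8) is known, and follows from the guessing interpretation of min-entropy [18].
- The random coding step in Theorem 4 is due to Beigi and Gohari [19].
- Gavinsky and Ito [20] constructed quantum fingerprints that can be verified but hide their message.
- Jain, Nayak and Su [21] found a doubly logarithmic gap between Holevo information and a different quantity, divergence information.

The contributions here are the replica inequality, the reverse bounds on the full Holevo information, the dependence on the Rényi order, the tails, and the sharp separation of the three classes of priors.

## VI. Accessible Information Based Bounds on the Expected Generalization Error

### A. Product priors

**Theorem 3.** If $\alpha\in[1,\infty]$ and $J_\alpha^{\rm prod}\le J$, then
$$|\overline{\operatorname{gen}}|\le2\Big(\frac J{\alpha n}\Big)^{1/4}+\sqrt{\frac{2J}{\alpha'n}}\le2\Psi_\alpha(J/n).$$

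*Proof.* Fix the supersample. Lemma 2(b), Lemma 2(c) and (3) give
$$\sum_iI(U_i;B)\le J/\alpha'+2\sqrt{nJ/\alpha}.$$
The cases $\alpha=1$ and $J=0$ follow by limits, as in Theorem 1. By (4) and Cauchy–Schwarz, $(\mathbb Eg)^2\le2n\sum_iI(U_i;B)$. Average over the supersample and use (11). ∎

### B. Arbitrary priors

**Theorem 4.** If $J_1^{\rm all}\le J$, then $|\overline{\operatorname{gen}}|\le\sqrt{32(J+\log2)/n}$.

*Proof.* Fix the supersample and $t>0$. Let $T_u$ be the spectral projector of $G_u$ on $[t,\infty)$. Put
$$p(t)=\mathbb E\operatorname{Tr}\rho_UT_U,\qquad q=\mathbb E\operatorname{Tr}\bar\rho\,T_U\le e^{-t^2/(2n)},$$
where the inequality is the Chernoff bound from Fact 3. We claim that
$$p(t)\le\Gamma/t^2,\qquad\Gamma:=8n(J+\log2). \tag{12}$$

Let $x=t^2/(4n)$ and $p=p(t)$. If $p<2e^{-x}$, the claim follows from $e^{-x}\le1/(ex)$. Otherwise, draw $M=\lceil e^x\rceil$ independent uniform codewords $u^1,\dots,u^M$. By (1) and (2), their PGM identifies a uniform index with probability at least $p_C^2/(Mq_C)$, where
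$$p_C=\frac1M\sum_j\operatorname{Tr}\rho_{u^j}T_{u^j},\qquad q_C=\frac1{M^2}\sum_{j,l}\operatorname{Tr}\rho_{u^l}T_{u^j}.$$
We have $\mathbb Ep_C=p$ and $\mathbb Eq_C\le p/M+q$, and $Mq\le2e^{-x}\le p$. By Cauchy–Schwarz, some codebook has success probability at least $p^2/(p+Mq)\ge p/2$. This codebook defines a prior on samples, so Fano's inequality gives $J\ge px/2-\log2$. This proves (12).

Consequently, $\mathbb Eg\le\int_0^\infty\min(1,\Gamma/t^2)\,dt=2\sqrt\Gamma$. The same argument applies to $-G_u$, and (11) completes the proof. ∎

### C. Optimality

**Theorem 5.** Let $\alpha\in[1,\infty]$ and $1\le J\le n$.

(a) There are losses and a learner on uniform binary data with $J_\alpha^{\rm prod}\le J$ such that
$$\operatorname{gen}\ge\frac{\Psi_\alpha(J/n)}{25}\ \text{ on every draw},\qquad I(S;B)\ge\frac{J+\sqrt{nJ/\alpha}}{80}.$$

(b) There is a problem and a learner with $J_\infty^{\rm all}\le J$ and $\overline{\operatorname{gen}}\ge\sqrt{J/n}/12$.

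(c) There is a problem with a single loss and a permutation-invariant learner with $J_1^{\rm prod}\le J$ and $\overline{\operatorname{gen}}\ge(J/n)^{1/4}/14$.

Hence Theorems 1, 3 and 4 are optimal up to universal constants in this range.

*Proof.* Fix an integer $1\le b\le n$ and form $k=\lfloor n/b\rfloor$ blocks of $b$ signs, so that $kb\ge n/2$. The learner encodes the $j$-th block $z_{(j)}$ as $\tau(v_j)$, where $v_j=z_{(j)}/(2\sqrt b)$. For a position $i$ in a block, let $L_i(z)=(\mathbb I-z\gamma_i)/2$ act on that block's register. Unused positions have loss $\mathbb I/2$.

The true loss is $1/2$, so every draw satisfies
$$\operatorname{gen}=\frac{kb}{4n\sqrt b}\ge\frac1{8\sqrt b}. \tag{13}$$
By (3) and (4), also $I(S;B)\ge k/8\ge n/(16b)$.

Every output is at most $(3/2)^k$ times the maximally mixed state. Hence $J_\infty^{\rm all}\le k\le n/b$, and $b=\lceil n/J\rceil$ proves (b).

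For (a), fix a product prior and an effect, and let $\bar v_j=\mathbb Ev_j$. Replace $\bar v_j$ by $v_j$, one register at a time. Since $1+a_j\cdot\bar v_j\ge1/2$, equation (5) gives
$$r(v)=r(\bar v)\prod_{j=1}^k\Big(1+\frac{c_j\cdot(z_{(j)}-\mathbb Ez_{(j)})}{\sqrt b}\Big),$$
where $|c_j|\le1$ and $c_j$ depends only on earlier blocks.

Let $\alpha<\infty$. By $1+x\le e^x$ and Hoeffding's lemma, each factor has conditional $\alpha$-th moment at most $e^{\alpha^2/(2b)}$. Thus $\|r\|_\alpha\le r(\bar v)e^{\alpha k/(2b)}$. The values $r(\bar v)$ sum to one over the effects of a measurement. It follows that $I_\alpha\le\alpha k/b$ for $\alpha\ge2$. Using monotonicity for $\alpha<2$, we obtain for all orders
$$J_\alpha^{\rm prod}\le\min\{n/b,\ 2\alpha n/b^2\}.$$

Choose $b=\lceil b_0\rceil$, where $b_0=\min\{n/J,\sqrt{2\alpha n/J}\}\in[1,n]$. Then $J_\alpha^{\rm prod}\le J$ and $b\le2b_0$. Substituting in (13) and in the bound on $I(S;B)$ proves (a). Part (c) is proved in Appendix C. ∎

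### D. I.i.d. priors

An i.i.d. prior that makes the examples easy to guess also produces repeated examples. A learner can detect the repetition and output nothing.

**Theorem 6.**

(a) For every $n$ and $\delta>0$, there is a problem and a learner with true loss $1/2$ whose empirical loss is $0$ with probability at least $1-\delta$. It satisfies $J_\alpha^{\rm iid}\le C_\alpha$ for every finite $\alpha\ge1$, where $C_\alpha$ depends only on $\alpha$.

(b) For every $n$, there is a problem with a single loss and a learner with $\overline{\operatorname{gen}}\ge1/8$ and $J_1^{\rm iid}=O(\sqrt n\log(en))$.

*Proof.* Part (b) is proved in Appendix C. For (a), let $z=(x,y)$ be uniform on $[m]\times\{\pm1\}$, where $m\ge n^2/\delta$. Let $F$ be the event that the examples are distinct. The learner announces whether $F$ holds. If it does, register $i$ holds $\tau(y_ie_{x_i})$. Otherwise all registers are maximally mixed.

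Let $L_i(x,y)=(\mathbb I-y\gamma_x)/2$ act on register $i$. The true loss is $1/2$. The empirical loss vanishes on $F$, and $\Pr[F]\ge1-\delta$.

Now consider any prior $\nu^n$. Put $\lambda_z=n\nu(z)/2$ and $\psi(x)=x-\log(1+x)\ge x^2/(2(1+x))$. A Poisson number of examples with mean $n/2$ are distinct with probability $\prod_z(1+\lambda_z)e^{-\lambda_z}$. That number is at most $n$ with probability at least $1/2$. Therefore
$$\Pr[F]\le2\exp\Big(-\sum_z\psi(\lambda_z)\Big). \tag{14}$$

Fix an effect. Apply (5) to the registers in order, with the later vectors set to zero. On $F$, the effect has probability
$$\mu\prod_i(1+\xi_i),\qquad\xi_i=y_i\,a_{i,x_i},$$
where $|a_i|\le1$ and $a_i$ depends only on earlier examples. The constants $\mu$ sum to one over the effects.

Let $1<\alpha<\infty$, and define $\kappa>0$ by $\psi(\kappa)=\alpha\log4$. Call $z$ heavy if $\lambda_z>\kappa$, and light otherwise. Let $h$ be the number of heavy letters, and put $\Lambda^2=\sum_{z\text{ light}}\lambda_z^2$. By (14),
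$$\Pr[F]\le2\cdot4^{-\alpha h}e^{-\Lambda^2/(2(1+\kappa))}.$$

For $|\xi|\le1$ we have $(1+\xi)^{2\alpha}\le1+4^\alpha\xi_+$. Also $\sum_{x,y}(ya_{i,x})_+^2\le1$. Cauchy–Schwarz and successive conditioning give
$$\mathbb E\prod_{i:\,Z_i\text{ light}}(1+\xi_i)^{2\alpha}\le\Big(1+4^\alpha\frac{2\Lambda}n\Big)^n\le e^{2\cdot4^\alpha\Lambda}.$$

On $F$ there are at most $h$ heavy examples, each contributing a factor of at most $2$. Hence
$$\mathbb E\Big[1_F\prod_i(1+\xi_i)^\alpha\Big]\le2^{\alpha h}\Pr[F]^{1/2}e^{4^\alpha\Lambda}\le\sqrt2\,e^{4^\alpha\Lambda-\Lambda^2/(4(1+\kappa))}\le\sqrt2\,e^{(1+\kappa)16^\alpha}=:c_\alpha .$$
Outside $F$ the output is a fixed state. The triangle inequality now gives $I_\alpha\le\alpha'\log(1+c_\alpha^{1/\alpha})$ for every measurement. Order one follows by monotonicity. ∎

## VII. Accessible Information Based Bounds on the Generalization Error in Probability

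**Theorem 7.** Let $\alpha\in(1,\infty]$ and $\delta\in(0,1)$, and put $K=J+\alpha'\log(2/\delta)$. If $J_\alpha^{\rm prod}\le J$, then
$$\Pr\big[|\operatorname{gen}(W,S)|>3\Psi_\alpha(K/n)\big]\le\delta .$$
Conversely, suppose $\alpha\ge2$, $J\ge2$, $\delta\le1/4$ and $K\le n$. Then some problem and learner with $J_\alpha^{\rm prod}\le J$ have $\operatorname{gen}\ge\Psi_\alpha(K/n)/44$ with probability at least $\delta$.

*Proof.* Fix the supersample and $\eta\in(0,1]$. Obtain $X$ by multiplying the bits of $U$ by independent signs of mean $\sqrt\eta$. Let $R=J/\alpha'+n\eta^2/(\alpha-1)$, and let $\rho_{B|X}$ be the state of $B$ given $X$. For real $\lambda$,
$$\begin{aligned}
\mathbb E\,e^{\lambda\sqrt\eta\,g}
&\overset a\le\mathbb E\exp\big(\lambda\operatorname{Tr}\sigma(W,S)G_X\big)
\overset b\le\mathbb E\operatorname{Tr}\rho_{B|X}\,e^{\lambda G_X}\\
&\overset c\le Q(X;B)^{1/2}\big(\mathbb E\operatorname{Tr}\bar\rho\,e^{2\lambda G_X}\big)^{1/2}
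\overset d\le e^{R/2+n\lambda^2}.
\end{aligned}$$
Step $a$ is Jensen's inequality with $\mathbb E[X\mid U,W]=\sqrt\eta\,U$. Step $b$ is Jensen's inequality for the spectral measure of $G_X$. Step $c$ is (2), and step $d$ uses (7) and Fact 3.

Average over the supersample and apply Jensen's inequality to (11). Chernoff's bound with $\lambda=\pm\sqrt\eta\,\varepsilon/2$ gives
$$\Pr[|\operatorname{gen}|\ge\varepsilon]\le2e^{R/2-n\eta\varepsilon^2/4}.$$
This is at most $\delta$ whenever
$$\varepsilon^2\ge\frac{4K}{\alpha'n\eta}+\frac{2\eta}{\alpha-1}.$$
Choose $\eta=\min\{1,(\alpha-1)\sqrt{K/(\alpha n)}\}$, with $\eta=1$ when $\alpha=\infty$. The right side is then at most $4K/n+6\sqrt{K/(\alpha n)}\le9\Psi_\alpha(K/n)^2$.

For the converse, let $K'=J+\alpha'\log(1/(2\delta))$, which lies in $[K/3,K]$. With probability $\delta$, run the learner of Theorem 5(a) with budget $K'$. Otherwise output the maximally mixed state. Record the choice in $W$. For every product prior and measurement,
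$$\sum_y\|r_y\|_\alpha\le1+\delta e^{K'/\alpha'}=1+\tfrac12e^{J/\alpha'}\le e^{J/\alpha'},$$
since $J/\alpha'\ge1$. When the learner is run, its error is at least $\Psi_\alpha(K/(3n))/25\ge\Psi_\alpha(K/n)/44$. ∎

**Corollary 1.** If $J_1^{\rm all}\le J$, then $\Pr[|\operatorname{gen}|\ge\varepsilon]\le64(J+\log2)/(n\varepsilon^2)$ for every $\varepsilon>0$.

*Proof.* By Jensen's inequality, (11) and (12),
$$\mathbb E(n\operatorname{gen}-t)_+\le\mathbb E\operatorname{Tr}\rho_U(G_U-t)_+\le\Gamma/t.$$
Apply Markov's inequality with $t=n\varepsilon/2$, and repeat for $-\operatorname{gen}$. ∎

## VIII. Conclusion

A quantum hypothesis can fit random labels perfectly while revealing only a constant amount of information under every i.i.d. distribution. Controlling its leakage under all product distributions restores generalization at a sharp fourth-root rate. The classical square-root rate returns when all priors are controlled, or when the Rényi order reaches $n/J$. The reverse Holevo bounds apply to arbitrary classical–quantum encodings and involve no output dimension.

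Three questions remain. The results do not cover entanglement between test and training systems. For a single loss and i.i.d. priors, Theorem 6(b) excludes any bound that vanishes with $J/n$, but the exact rate is undetermined. Finally, we do not know whether the factor $\log(en)$ in (10) is necessary.

## Appendix A: Proof of the Upper Bound in Theorem 2

**Lemma 3.** For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, put $\sigma_\lambda=\lambda\rho+(1-\lambda)\sigma$. Then
$$D(\rho\|\sigma)\le\sum_{\ell=2}^\infty\frac{Q(\rho\|\sigma_{1/\ell})-1}{(\ell-1)^2}.$$

*Proof.* Work on the support of $\sigma$. Let $\Delta=\rho-\sigma$ and
$$\beta(\omega)=\int_0^\infty\operatorname{Tr}\Delta(\omega+u)^{-1}\Delta(\omega+u)^{-1}\,du .$$
The function $\lambda\mapsto D(\sigma_\lambda\|\sigma)$ and its derivative vanish at zero, and its second derivative is $\beta(\sigma_\lambda)$. Taylor's formula gives the standard representation
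$$D(\rho\|\sigma)=\int_0^1(1-\lambda)\beta(\sigma_\lambda)\,d\lambda .$$

The functional $\beta$ is nonincreasing in the operator order and homogeneous of degree $-1$. The integrand therefore equals $\beta(\sigma+\lambda\rho/(1-\lambda))$ and is nonincreasing in $\lambda$. Bounding it at the left endpoint of each interval $[1/\ell,1/(\ell-1)]$ gives $D(\rho\|\sigma)\le\sum_{\ell\ge2}\beta(\sigma_{1/\ell})/\ell^2$.

Since the logarithmic mean dominates the geometric mean, $\beta(\omega)\le\operatorname{Tr}\Delta\omega^{-1/2}\Delta\omega^{-1/2}$. For $\omega=\sigma_{1/\ell}$ we have $\rho-\omega=(1-1/\ell)\Delta$, so this trace equals $\ell^2(Q(\rho\|\omega)-1)/(\ell-1)^2$. ∎

Consider an encoding of $t$ independent variables with $J_1^{\rm prod}\le J$. We may assume $J>0$. Put $x=J/t$. We show that
$$\frac1t\sum_iI(Z_i;B)=O\big(\sqrt x+x\log\log(16m)\big). \tag{15}$$

Fix $\ell\ge2$. For each $i$, draw a list of $\ell$ independent copies of $Z_i$ and select an entry with a uniform index $U_i$. Given the lists, let $V$ be the PGM estimate of $U$. Put
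$$\Delta_\ell=\frac1t\sum_i\Pr[V_i=U_i]-\frac1\ell .$$

Let $\rho_{i,z}$ be the state of $B$ given $Z_i=z$ under the original prior. Condition on the first entry of list $i$ being $z$, and average over all other entries of all lists. The state given $U_i=1$ averages to $\rho_{i,z}$. The mean state of the list ensemble averages to $\rho_{i,z}/\ell+(1-1/\ell)\bar\rho$. By (1), symmetry of the entries and joint convexity,
$$\ell\Pr[V_i=U_i]\ge\mathbb E\,Q\Big(\rho_{i,Z_i}\,\Big\|\,\tfrac1\ell\rho_{i,Z_i}+\big(1-\tfrac1\ell\big)\bar\rho\Big).$$
Thus $\Delta_\ell\ge0$, and Lemma 3 yields
$$\frac1t\sum_iI(Z_i;B)\le\sum_{\ell\ge2}\frac{\ell\Delta_\ell}{(\ell-1)^2}\le4\sum_{\ell\ge2}\frac{\Delta_\ell}\ell . \tag{16}$$

Given the lists, the prior is a product. By (3), the informations $I(U_i;V_i\mid\text{lists})$ sum to at most $J$. The Donsker–Varadhan inequality for $\theta\,1\{U_i=V_i\}$ then gives
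$$\theta\Delta_\ell\le x+(e^\theta-1-\theta)/\ell\qquad(\theta>0).$$
Take $\theta=\log(1+\sqrt{x\ell})$ and use $y-\log(1+y)\le y^2/2$. Moreover, each list has at most $m$ distinct entries, so no decoder guesses $U_i$ with probability above $m/\ell$. Hence
$$\Delta_\ell\le\min\Big\{\frac{3x}{2\log(1+\sqrt{x\ell})},\ \frac m\ell\Big\}.$$

Let $x_0=\min(x,1)$ and split the sum in (16) into three ranges.

- For $\ell\le1/x_0$, we have $\Delta_\ell=O(\sqrt{x/\ell})$. These terms total $O(\sqrt x)$.
- Each range $2^j<x_0\ell\le2^{j+1}$, with $0\le j\le\log_2m$, contributes $O(x/(j+1))$. Together they contribute $O(x\log\log(16m))$.
- For $\ell>m/x_0$, the terms total at most $4\sum_{\ell>m/x_0}m/\ell^2=O(x)$.

This proves (15). Fixing coordinates cannot increase $J_1^{\rm prod}$, and (9) holds for any independent variables. Summing (15) over $t=1,\dots,n$ proves (10). ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

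Let $\delta_j=2^{-2^j}$ for $1\le j\le k$, and let $m=1/\delta_k$. For each $\delta=\delta_j$ and sufficiently large $d$ divisible by $m$, there are projectors $\Pi_1,\dots,\Pi_m$ of rank $\delta d$ on $\mathbb C^d$ such that
$$\Big\|\sum_{z\in T}\Pi_z\Big\|\le c(1+\delta|T|)\quad\text{for all }T\subseteq[m],\qquad c=11. \tag{17}$$

To see this, let $\Pi_z$ project onto the range of an independent $d\times\delta d$ real Gaussian matrix $G_z$ with entry variance $1/d$. As $d\to\infty$, the least eigenvalue of $G_z^{\mathsf T}G_z$ is at least $(1-\sqrt\delta)^2-o(1)$, and $\|\sum_{z\in T}G_zG_z^{\mathsf T}\|\le(1+\sqrt{\delta|T|})^2+o(1)$, with probability tending to one [22, Theorem II.13]. The first estimate gives $\Pi_z\preceq5G_zG_z^{\mathsf T}$. A union bound over the finitely many sets $T$ gives (17).

Encode $z$ as follows. With probability $2^{-j}$, announce $j$ and output $\Pi_z/(\delta_jd)$ from the $j$-th family. With the remaining probability, output an erasure symbol.

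Under the uniform prior, the mean state at scale $j$ has norm at most $2c/d$ by (17). Its Holevo information is therefore at least $\log(1/\delta_j)-\log(2c)$. The total is at least $k\log2-\log(2c)\ge\log\log m-O(1)$.

Now fix any prior $\nu$, a scale $\delta=\delta_j$ and a measurement. Call $z$ heavy if $\nu(z)\ge\delta^2$, and light otherwise. Let $Y_0$ be the outcome on the maximally mixed state. Revealing $Z$ when it is heavy gives
$$I(Z;Y)\le1+\sum_{z\text{ heavy}}\nu(z)\log\frac1{\nu(z)}+\sum_{z\text{ light}}\nu(z)D(P_{Y|z}\|P_{Y_0}). \tag{18}$$

For a nonzero effect $E$, the likelihood ratio is $f_z=\operatorname{Tr}E\Pi_z/(\delta\operatorname{Tr}E)\le1/\delta$. For $T=\{z:f_z>2c\}$, equation (17) gives $\sum_Tf_z\le c/\delta+\frac12\sum_Tf_z$, so $\sum_Tf_z\le2c/\delta$. Therefore
$$\sum_{z\text{ light}}\nu(z)f_z\log f_z\le2c\log(2c)+2c\,\delta\log(1/\delta)=O(1).$$
Averaging over $Y_0$ bounds the last term of (18) by a constant.

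A letter is heavy at scale $j$ exactly when $\log_2(1/\nu(z))\le2^{j+1}$. The sum of $2^{-j}\log(1/\nu(z))$ over these scales is at most $4\log2$. Averaging (18) over $j$ proves $J_1^{\rm all}=O(1)$. ∎

## Appendix C: Proofs of Theorems 5(c) and 6(b)

Let $r$ be the probability of an effect on the sample $S$. Let $r^{(i)}$ be its probability when the same encoding rule is applied with $Z_i$ deleted. Under a product prior, (3) and the bound of relative entropy by the $\chi^2$-divergence give
$$I(S;Y)\le\sum_{\rm effects}\mathbb E\sum_i\frac{(r-r^{(i)})^2}{r^{(i)}}. \tag{19}$$
Both encodings below have $|v_j|\le1/2$. If deleting $Z_i$ changes register $j$, then (5) gives $r^{(i)}\ge r_j^0/2$.

*Proof of Theorem 5(c).* Let $P$ be uniform on $[2n]$, and let $b=\lceil\sqrt{2n/J}\rceil$. Partition the alphabet into $k\le4n/b$ blocks of size at most $b$. Let $v_j$ be $1/(2\sqrt b)$ times the indicator vector of the letters of block $j$ that occur in $S$. The learner outputs $\bigotimes_j\tau(v_j)$. The loss $L(z)=(\mathbb I-\gamma_z)/2$ acts on the register containing $z$.

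At most half the letters occur in $S$, so $\operatorname{gen}\ge1/(8\sqrt b)\ge(J/n)^{1/4}/14$.

Deleting $Z_i$ changes one coordinate, and only if that letter occurs exactly once. By (5), the inner sum in (19) is at most $\sum_jr_j^0/(2b)$. For each $j$, the values $r_j^0$ sum to one over the effects. Hence $J_1^{\rm prod}\le k/(2b)\le2n/b^2\le J$. ∎

*Proof of Theorem 6(b).* Let $P$ be uniform on pairs $(j,x)\in[n]\times[m]$. The loss $L(j,x)=(\mathbb I-\gamma_x)/2$ acts on register $j$. Set $v_j=e_x/2$ if $(j,x)$ is the first example with first coordinate $j$, and $v_j=0$ if there is none.

The learner announces whether the event $F$ of distinct examples holds. It outputs $\bigotimes_j\tau(v_j)$ on $F$, and the maximally mixed state otherwise. The expected fraction of occupied registers is at least $1-1/e$. For large $m$,
$$\overline{\operatorname{gen}}\ge\tfrac14\big(1-1/e-\Pr[F^c]-1/m\big)\ge\tfrac18 .$$

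Fix a prior $\nu^n$. First consider the encoding that always outputs $\bigotimes_j\tau(v_j)$. Deleting an example matters only when it is the first in its register, in which case the second, if any, replaces it. Using (5) and $(a-a')^2\le2a^2+2a'^2$, the inner sum in (19) is at most
$$\sum_{i=1}^nr^0_{j_i}\,a_{j_i,x_i}^2,\qquad Z_i=(j_i,x_i).$$
The quantities $r^0_{j_i}$ and $a_{j_i}$ are unchanged by deleting $Z_i$. Average each term over its own $Z_i$, and then sum over effects. With $\lambda=n\nu/2$, this bounds the accessible information by
$$n\sum_j\max_x\nu(j,x)\le n^{3/2}|\nu|=2\sqrt n\,|\lambda| .$$

For the actual learner, $I(S;Y)\le\log2+\Pr[F]\,I(S;Y\mid F\text{ holds})$. Since $F$ is a function of $S$, the chain rule bounds the second term by the accessible information just estimated. That term is also at most $n\Pr[F]$, because every output on $F$ is at most $(3/2)^n$ times the maximally mixed state.

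Finally, $\sum_z\psi(\lambda_z)\ge|\lambda|^2/(2(1+|\lambda|))\ge(|\lambda|-1)/2$. By (14),
$$I(S;Y)\le\log2+\min\big\{2\sqrt n\,|\lambda|,\ 2ne^{-(|\lambda|-1)/2}\big\}.$$
Use the first term when $|\lambda|\le1+\log n$, and the second otherwise. ∎
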